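\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Consistency and Asymptotic Normality\\ for Judge-Aware Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
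\maketitle

\begin{abstract}
The judge-aware Bradley--Terry--Luce model ranks language models from pairwise comparisons made by judges of unequal reliability. Its confidence intervals rest on a theorem of Xu, Tan, Wu and Zhou, which states that the maximum likelihood estimator is consistent and asymptotically normal. We give a self-contained proof of about one page, with the same hypotheses and the same limiting covariance. The error in the log-odds is exactly a matrix times the error in the parameter, and a sign argument shows that this matrix has full column rank on the whole parameter space. A single Taylor formula then yields both consistency and normality. No Kullback--Leibler argument, uniform law of large numbers, likelihood equation or general estimation theorem is needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large language models (LLMs) are often ranked by asking other LLMs which of two answers is better. Some of these judges resolve differences in quality much more sharply than others. \citet{xu2026} account for this by giving each judge a positive discrimination parameter in the Bradley--Terry--Luce (BTL) model \citep{bradley1952,luce1959}. Their main theorem (Theorem~3.4 of their paper) states that the normalized maximum likelihood estimator (MLE) is consistent and asymptotically normal.

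The obstacle to a quick proof is that scores and discriminations enter as a product, so the log-likelihood is in general not concave. The usual remedy is to argue in two parts. A global part proves identifiability and deduces consistency. A local part proves that the Fisher information is invertible and expands the likelihood near the truth.

We show that \textbf{one exact factorization does the work of both parts}. If $h$ is the error in the parameter, the error in the vector of log-odds equals $B_hh$ for an explicit matrix $B_h$. Because the discriminations are positive, $B_h$ is injective for \emph{every} $h$. The quadratic formula for the likelihood that gives the limit law is therefore nondegenerate on the entire parameter set, and consistency need not be proved beforehand.

We contribute (1) the factorization, which contains both identifiability and invertibility of the information; (2) a proof of the full theorem from it, using only the law of large numbers, the central limit theorem, and the continuous mapping and Slutsky theorems; and (3) two short extensions, showing that the compactness condition can be dropped and that stationary points in the compact set have the same limit law as the MLE.

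Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} sets up the model and states the results, Section~\ref{sec:comparison} compares the proofs, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:proofs}. Appendix~\ref{app:extra} contains the extensions, which that proof does not use.

\section{Related Work}
\label{sec:related}

\subsection{Pairwise Ranking with Heterogeneous Judges}

The comparison probabilities studied here also arise as the logistic case of the heterogeneous Thurstone model of \citet{jin2020}. The identifiability statement and the limit theorem that we reprove are due to \citet{xu2026}, and we keep their normalization and their orthonormal coordinates.

Two later papers give related limit results. \citet{yu2026} add a low-rank term for disagreement between judges and normalize the discriminations linearly. They prove consistency first for the matrix of judge-specific scores and then transfer it to the parameters. Their theorem also covers incomplete designs and is stated without a compact parameter set. \citet{xie2026} obtain the asymptotic covariance in the heterogeneous Thurstone model under general regularity conditions, which include identifiability and nonsingular information as assumptions.

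\subsection{Asymptotic Theory of Maximum Likelihood}

An observation takes finitely many values, so the model is a parametric multinomial family. The most economical earlier route that we know is therefore the theorem of \citet{birch1964}, a version of which \citet{cox1984} derives from the implicit function theorem. It requires the parametrization to have, at the truth, a continuous inverse and a Jacobian of full rank.

Our last two steps compare the MLE with the truth and then with the maximizer of a quadratic. This device is classical; see \citet{chernoff1954}, \citet[Chapter~VII]{pollard1984} and \citet[Theorem~5.23]{vaart1998}. In those treatments the expansion is local and consistency is assumed. \citet{hjort1993} avoid a separate consistency proof when the criterion is concave. Writing an increment as a continuous slope times the displacement is also classical, being Carath\'eodory's form of the derivative. What we add is a slope for this model that never loses rank, which lets the classical device run without prior consistency and without concavity.

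\section{Model and Method}
\label{sec:model}

\subsection{Problem Setup and Model}
\label{sec:setup}

There are $N\ge2$ candidates and $K\ge2$ judges. Let $\cX=\{(i,j,k):1\le i<j\le N,\ 1\le k\le K\}$. A parameter $\btheta=(\bs,\bgamma)\in\R^N\times(0,\infty)^K$ determines the vector of log-odds $\eta(\btheta)\in\R^{\cX}$ by
\[
\eta_{ijk}(\btheta)=\gamma_k(s_i-s_j).
\]
The normalized parameter space is
\[
\cP=\Big\{(\bs,\bgamma):\ \sum_i s_i=0,\ \ \sum_k\log\gamma_k=0\Big\}.
\]
Fix the true parameter $\btheta_0=(\bs_0,\bgamma_0)\in\cP$, and write $\eta_0=\eta(\btheta_0)$ and $\sigma(y)=1/(1+e^{-y})$. The data are i.i.d.\ pairs $(X_t,Y_t)\in\cX\times\{0,1\}$, $t=1,\dots,T$, such that for every $x\in\cX$,
\[
\mathbb P(X_t=x)=\pi_x\ge\pi_{\min}>0,
\qquad
\mathbb P(Y_t=1\mid X_t=x)=p_x:=\sigma(\eta_{0,x}).
\]

\begin{assumption}[Non-constant scores]
\label{ass}
The entries of $\bs_0$ are not all equal.
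\end{assumption}

We use coordinates centered at the truth. Let the columns of $A_s$ and $A_\alpha$ be orthonormal bases of the zero-sum subspaces of $\R^N$ and $\R^K$. Let $J$ be the block-diagonal matrix with blocks $A_s,A_\alpha$, and put $d=N+K-2$. For $h\in\R^d$, write $(u,v)=Jh$ and define $\btheta(h)=(\bs,\bgamma)$ by
\[
s_i=s_{0,i}+u_i,\qquad \gamma_k=\gamma_{0,k}\,e^{v_k}.
\]
This is a homeomorphism from $\R^d$ onto $\cP$. Put $c_k=\gamma_{0,k}\int_0^1e^{\tau v_k}\,d\tau>0$. Then $\gamma_k-\gamma_{0,k}=c_kv_k$, and so
\begin{equation}
\label{eq:G}
\btheta(h)-\btheta_0=G_hJh,\qquad G_h:=\diag(1,\dots,1,c_1,\dots,c_K).
\end{equation}
Finally, define the $|\cX|\times d$ matrix $B_h$ by its action on $h'\in\R^d$:
\begin{equation}
\label{eq:B}
(B_hh')_{ijk}=\gamma_k\,(u'_i-u'_j)+c_k\,v'_k\,(s_{0,i}-s_{0,j}),
\qquad (u',v')=Jh'.
\end{equation}
Here $\gamma_k$ and $c_k$ are evaluated at $h$. Both $G_h$ and $B_h$ are continuous in $h$.

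\begin{lemma}[Exact factorization]
\label{lem}
Under Assumption~\ref{ass}, for every $h\in\R^d$ the matrix $B_h$ is injective and
\[
\eta(\btheta(h))-\eta_0=B_hh.
\]
\end{lemma}

The Jacobian of $h\mapsto\eta(\btheta(h))$ loses rank wherever $\bs=0$. The matrix $B_h$ avoids this because it pairs the \emph{trial} discriminations with the \emph{true} scores. The identifiability results of \citet{xu2026} follow at once, although the proof of the main theorem does not need them.

\begin{corollary}[Identifiability]
\label{cor}
Let $\bs$ be non-constant. Then $(\bs,\bgamma)$ and $(\tilde\bs,\tilde\bgamma)$ give the same comparison probabilities if and only if $(\tilde\bs,\tilde\bgamma)=(a\bs+b\mathbf 1,\bgamma/a)$ for some $a>0$ and $b\in\R$. If both lie in $\cP$, this happens only when they are equal.
\end{corollary}

\subsection{Maximum Likelihood Estimation}
\label{sec:mle}

Up to a term free of $\btheta$, the log-likelihood is $\cL(\btheta)=\ell(\eta(\btheta))$, where
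\[
\ell(\eta)=\sum_{t=1}^T\big\{Y_t\,\eta_{X_t}-\log(1+e^{\eta_{X_t}})\big\},\qquad \eta\in\R^{\cX}.
\]
As in \citet{xu2026}, let $\Theta\subset\cP$ be any compact set whose interior relative to $\cP$ contains $\btheta_0$. Let $\widehat\btheta_T$ be any maximizer of $\cL$ on $\Theta$. One exists by continuity. Since the data take finitely many values, any rule for choosing it is measurable.

\subsection{Asymptotic Properties}
\label{sec:asymptotic}

Define
\begin{equation}
\label{eq:Sigma}
W=\diag\big(\pi_xp_x(1-p_x)\big)_{x\in\cX},\qquad
\cI=B_0^\top WB_0,\qquad
\Sigma_{\btheta_0}=G_0J\,\cI^{-1}J^\top G_0 .
\end{equation}
The inverse exists by Lemma~\ref{lem}. At $h=0$ we have $c_k=\gamma_{0,k}$, so $G_0=\diag(\mathbf 1,\bgamma_0)$, and row $(i,j,k)$ of $B_0$ is
\[
\gamma_{0,k}\,\big((\mathbf e_i-\mathbf e_j)^\top A_s,\ \ (s_{0,i}-s_{0,j})\,\mathbf e_k^\top A_\alpha\big),
\]
where $\mathbf e_i$ denotes a standard basis vector. This row is the gradient of the log-odds at the truth. Thus $\cI$ is the Fisher information, and $\Sigma_{\btheta_0}$ is the covariance matrix given in Appendix~A.3 of \citet{xu2026}.

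\begin{theorem}[Consistency and asymptotic normality; \citealp{xu2026}]
\label{thm}
In the setting above, under Assumption~\ref{ass}, as $T\to\infty$:
\begin{enumerate}
\item $\widehat\btheta_T\xrightarrow{p}\btheta_0$;
\item $\sqrt T\,(\widehat\btheta_T-\btheta_0)\xrightarrow{d}\cN(0,\Sigma_{\btheta_0})$.
\end{enumerate}
\end{theorem}

The matrix $\Sigma_{\btheta_0}$ depends continuously on $(\btheta_0,\pi)$. Its plug-in estimate is therefore consistent, and Wald intervals are asymptotically valid for every linear functional with positive limiting variance.

\section{Comparison with Existing Proofs}
\label{sec:comparison}

The original proof uses an identifiability theorem and its corollary, seven further auxiliary statements, and two general results from \citet{newey1994}. The multinomial route is shorter. It still requires checking both identifiability and the rank of the Jacobian, and it leaves the limit argument inside the cited theorem. Written out, that argument has a global step, which locates the maximizer, followed by a separate local analysis.

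Table~\ref{tab} lists the four tasks involved. In our proof the first two are settled by the same sign argument, and the last two by the same formula.

\begin{table}[ht]
\centering
\small
\caption{How each proof handles the four tasks. KL stands for Kullback--Leibler and ULLN for uniform law of large numbers.}
\label{tab}
\begin{tabular}{p{2.4cm}p{4.3cm}p{4.3cm}p{2.5cm}}
\toprule
Task & \citet{xu2026} & Multinomial theory & This paper\\
\midrule
Identifiability & Affine relations, then normalization & Hypothesis to be checked & Lemma~\ref{lem}\\
Invertibility & Separate rank computation & Hypothesis to be checked & Lemma~\ref{lem}\\
Consistency & KL identity, ULLN, argmax theorem & KL inequality, continuity of the inverse & Formula \eqref{eq:key}\\
Normality & Likelihood equation, Hessian ULLN, delta method & Local expansion or implicit function theorem & Formula \eqref{eq:key}\\
\bottomrule
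\end{tabular}
\end{table}

\section{Conclusion and Discussion}
\label{sec:conclusion}

The large-sample theory of judge-aware ranking reduces to the injectivity of $B_h$. That in turn holds because numbers of a common sign that sum to zero must all vanish.

Like the original theorem, our result keeps $N$ and $K$ fixed and assumes a correctly specified model with a full-support design. The constants come from compactness, so the proof gives no rates for a growing number of candidates or judges. The sign argument also relies on positive discriminations and does not cover judges who systematically reverse the ranking.

\newpage
\appendix
\numberwithin{equation}{section}

\section{Proofs of Main Results}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem}}

\begin{proof}
The identity is the product rule for differences:
\[
\gamma_k(s_i-s_j)-\gamma_{0,k}(s_{0,i}-s_{0,j})
=\gamma_k(u_i-u_j)+(\gamma_k-\gamma_{0,k})(s_{0,i}-s_{0,j})=(B_hh)_{ijk}.
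\]
Suppose that $B_hh'=0$, and choose $i<j$ with $s_{0,i}\ne s_{0,j}$. By \eqref{eq:B},
\[
v'_k=-\frac{\gamma_k}{c_k}\cdot\frac{u'_i-u'_j}{s_{0,i}-s_{0,j}}\qquad\text{for every }k.
\]
Since $\gamma_k/c_k>0$, the $v'_k$ all have the same sign. They sum to zero, so $v'=0$. Now \eqref{eq:B} shows that all entries of $u'$ are equal. These also sum to zero, so $u'=0$, and hence $h'=0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
The maps $(\bs,\bgamma)\mapsto(a\bs+b\mathbf 1,\bgamma/a)$ with $a>0$ form a group and preserve $\eta$. Any parameter is moved into $\cP$ by one of them: take $a=(\prod_k\gamma_k)^{1/K}$ and choose $b$ to center the scores. It therefore suffices to treat two points of $\cP$ with equal comparison probabilities. Apply Lemma~\ref{lem} with the first as $\btheta_0$ and the second as $\btheta(h)$. Since $\sigma$ is injective, $B_hh=0$, so $h=0$.
\end{proof}

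\subsection{Proof of Theorem~\ref{thm}}
\label{app:main}

\begin{proof}
Let $\widehat\pi_x$ be the fraction of observations with $X_t=x$, and let
\[
\xi=T^{-1/2}\sum_{t=1}^T(Y_t-p_{X_t})\,\mathbf e_{X_t}\in\R^{\cX}.
\]
The summands are i.i.d.\ with mean zero and covariance $W$, so $\xi\xrightarrow{d}\cN(0,W)$. Also $\widehat\pi\xrightarrow{p}\pi$, so the event $E_T=\{\min_x\widehat\pi_x\ge\pi_{\min}/2\}$ has probability tending to one.

\medskip
\noindent\emph{(1) An exact formula.}
The function $\log(1+e^y)$ has first derivative $\sigma$ and second derivative $\sigma'=\sigma(1-\sigma)>0$. Taylor's formula in each coordinate gives, for all $\delta\in\R^{\cX}$,
\begin{equation}
\label{eq:taylor}
\ell(\eta_0+\delta)-\ell(\eta_0)=\sqrt T\,\xi^\top\delta-\frac T2\sum_x\widehat\pi_x\,w_x(\delta)\,\delta_x^2,
\end{equation}
where $w_x(\delta)=2\int_0^1(1-\tau)\,\sigma'(\eta_{0,x}+\tau\delta_x)\,d\tau$ is positive and continuous, with $w_x(0)=p_x(1-p_x)$. For $z\in\R^d$, put $h=z/\sqrt T$ and take $\delta=B_hh$. By Lemma~\ref{lem},
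\begin{equation}
\label{eq:key}
\Lambda(z):=\cL(\btheta(h))-\cL(\btheta_0)=\xi^\top B_hz-\tfrac12\,z^\top M(h,\widehat\pi)\,z,
\end{equation}
where $M(h,q)=B_h^\top\diag\big(q_xw_x(B_hh)\big)B_h$. The function $M$ is deterministic and continuous, and $M(0,\pi)=\cI$. Since $B_h$ is injective, $M(h,q)$ is positive definite whenever all $q_x>0$.

Write $\widehat\btheta_T=\btheta(\widehat h)$ and $\widehat z=\sqrt T\,\widehat h$. The set $H=\{h:\btheta(h)\in\Theta\}$ is a compact neighborhood of $0$.

\medskip
\noindent\emph{(2) Consistency.}
On the compact set $H\times[\pi_{\min}/2,1]^{\cX}$, the smallest eigenvalue of $M$ is at least some $\kappa>0$, and $\|B_h\|$ is at most some $C<\infty$. On $E_T$, maximality and \eqref{eq:key} give
\[
0=\Lambda(0)\le\Lambda(\widehat z)\le C\,\|\xi\|\,\|\widehat z\|-\tfrac{\kappa}{2}\,\|\widehat z\|^2,
\]
so $\|\widehat z\|\le2C\|\xi\|/\kappa$. Thus $\widehat z=O_p(1)$. In particular $\widehat h\xrightarrow{p}0$, and so $\widehat\btheta_T\xrightarrow{p}\btheta_0$.

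\medskip
\noindent\emph{(3) Asymptotic normality.}
Let $z^*=\cI^{-1}B_0^\top\xi$, so that $z^*\xrightarrow{d}\cN(0,\cI^{-1})$. Both $z=\widehat z$ and $z=z^*$ are $O_p(1)$. For either choice $h\xrightarrow{p}0$, so $B_h\xrightarrow{p}B_0$ and $M(h,\widehat\pi)\xrightarrow{p}\cI$, and \eqref{eq:key} becomes
\[
\Lambda(z)=(z^*)^\top\cI z-\tfrac12\,z^\top\cI z+o_p(1).
\]
With probability tending to one, $z^*/\sqrt T$ lies in $H$, and then maximality gives
\[
0\le\Lambda(\widehat z)-\Lambda(z^*)=-\tfrac12\,(\widehat z-z^*)^\top\cI\,(\widehat z-z^*)+o_p(1).
\]
Since $\cI$ is positive definite, $\widehat z-z^*\xrightarrow{p}0$. By \eqref{eq:G} and Slutsky's theorem,
\[
\sqrt T\,(\widehat\btheta_T-\btheta_0)=G_{\widehat h}J\widehat z=G_0Jz^*+o_p(1)\xrightarrow{d}\cN(0,\Sigma_{\btheta_0}).\qedhere
\]
\end{proof}

\section{Extra Results}
\label{app:extra}

We keep the hypotheses of Theorem~\ref{thm} and the notation of Appendix~\ref{app:main}.

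\subsection{Removing the Compactness Condition}

The standard concavity argument (see \citealp{hjort1993}) applies in the space of log-odds. It shows that Theorem~\ref{thm} also holds for the MLE over all of $\cP$.

\begin{proposition}[Unrestricted MLE]
With probability tending to one, $\cL(\btheta)<\cL(\btheta_0)$ for all $\btheta\in\cP\setminus\Theta$. On that event, the maximizers of $\cL$ over $\cP$ exist and are exactly its maximizers over $\Theta$.
\end{proposition}

\begin{proof}
Choose $i^*<j^*$ with $s_{0,i^*}\ne s_{0,j^*}$. For $\btheta\in\cP$ with $\eta=\eta(\btheta)$ near $\eta_0$, the relations
\[
\gamma_k=\frac{|\eta_{i^*j^*k}|}{\prod_{l}|\eta_{i^*j^*l}|^{1/K}},\qquad
s_i-s_j=\frac{\eta_{ij1}}{\gamma_1},\qquad \sum_is_i=0
\]
express $\btheta$ as a continuous function of $\eta$. Hence there is $r>0$ with $\|\eta(\btheta)-\eta_0\|\ge r$ for all $\btheta\in\cP\setminus\Theta$.

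Let $F(\delta)$ denote the left side of \eqref{eq:taylor}. On $E_T$ we have $F(\delta)\le\sqrt T\,r\|\xi\|-\kappa'Tr^2$ throughout the sphere $\|\delta\|=r$, for a constant $\kappa'>0$. This bound is negative with probability tending to one. The function $F$ is concave with $F(0)=0$, so $F(\lambda\delta)\le\lambda F(\delta)$ for $\lambda\ge1$. It is then negative whenever $\|\delta\|\ge r$.
\end{proof}

\subsection{Stationary Points}

Gradient methods search for stationary points, which need not be maximizers. Within any fixed compact set, the distinction does not affect the limit law.

\begin{proposition}[Stationary points]
Let $\widetilde\btheta_T\in\Theta$ be an estimator that, with probability tending to one, is a stationary point of $\cL$ on $\cP$. Then $\sqrt T\,(\widetilde\btheta_T-\widehat\btheta_T)\xrightarrow{p}0$.
\end{proposition}

\begin{proof}
Work on the event that $E_T$ holds and $\widetilde\btheta_T$ is stationary. Write $\widetilde\btheta_T=(\bs,\bgamma)=\btheta(h)$, $z=\sqrt T\,h$ and $\delta=B_hh$. The normalization in the proof of Corollary~\ref{cor} is a smooth map onto $\cP$ that fixes $\cP$ and preserves $\cL$. By the chain rule, the derivative of $\cL$ at $\widetilde\btheta_T$ therefore vanishes in every direction, including those that leave $\cP$. So every directional derivative of $\eta$ at $\widetilde\btheta_T$ is orthogonal to
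\[
T^{-1/2}\,\nabla\ell(\eta_0+\delta)=\xi-VB_hz,
\qquad
V:=\diag\Big(\widehat\pi_x\int_0^1\sigma'(\eta_{0,x}+\tau\delta_x)\,d\tau\Big).
\]

Put $\rho_k=\gamma_k/\gamma_{0,k}$, and move $(\bs,\log\bgamma)$ in the direction $(-\bs_0,\rho)$. The derivative of $\eta_{ijk}$ is
\[
-\gamma_k(s_{0,i}-s_{0,j})+\rho_k\gamma_k(s_i-s_j)=\rho_k\,\delta_{ijk}.
\]
With $R=\diag(\rho_k)_{(i,j,k)\in\cX}$, orthogonality gives
\[
(B_hz)^\top RV\,(B_hz)=\xi^\top R\,B_hz .
\]
Uniformly over $h\in H$, the diagonal entries of $R$ and $V$ and the singular values of $B_h$ are bounded above and away from zero. Hence $z=O_p(1)$.

It follows that $h\xrightarrow{p}0$ and $V\xrightarrow{p}W$. The Jacobian $D_h$ of $h\mapsto\eta(\btheta(h))$ is continuous, and $D_0=B_0$. The equation $D_h^\top(\xi-VB_hz)=0$ therefore yields $\cI z=B_0^\top\xi+o_p(1)$. Thus $z=z^*+o_p(1)=\widehat z+o_p(1)$, and \eqref{eq:G} completes the proof.
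\end{proof}

\end{document}
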